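# Low-Rank Contextual Bandits: Square-Root Regret with Polynomial Dependence on the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a *low-rank contextual bandit*, the mean rewards of $K$ arms in $S$ contexts form an unknown matrix of rank $r$. Lee et al. (2023) asked whether the factor $SK$ in the unstructured regret $\tilde O(\sqrt{SKT})$ can be replaced by $\mathrm{poly}(r)(S+K)$. We show that it can. Our *phased elimination with containers* (PEC) algorithm has regret $\tilde O(r^{5/2}\sqrt{(S+K)T})$ under any unknown context distribution, with no assumption on incoherence, conditioning or gaps. This is optimal in $S$, $K$ and $T$ up to logarithmic factors. The main tool is a *container lemma* for low-rank matrices, which lets the learner locate the rare large errors of a matrix estimate while sampling only near-optimal arms. The guarantee extends to approximately low-rank matrices. It is a statistical result: PEC is not computationally efficient.

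## 1 Introduction

A recommender system with $S$ users and $K$ items can learn each user's preferences separately, at the price of $\tilde O(\sqrt{SKT})$ regret over $T$ rounds [17]. When the matrix of mean rewards has rank $r$, it has only about $r(S+K)$ degrees of freedom, so users should be able to share the cost of exploration. Lee et al. [18] asked whether $SK$ can then be replaced by $\mathrm{poly}(r)(S+K)$. The optimal regret for general rank was also left open in [12, 21].

The answer is known for *lumpable* matrices, which have only $r$ distinct rows [18, 19, 21]. For general low-rank matrices, the available bounds lose a polynomial factor in $T$ or in $S+K$. Under incoherence and conditioning assumptions, the regret is at most of order $(S+K)^{1/3}T^{2/3}$ [12] or $(S+K)^{3/4}\sqrt T$ [13], up to logarithmic and rank-dependent factors. Without those assumptions, one can cover the latent space and reduce to the lumpable case [18]. However, the cover has size exponential in $r$, and the resulting exponent of $T$ tends to $1$ as $r$ grows.

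Two requirements make the problem hard. Firstly, to keep the regret small, the learner can sample heavily only those context-arm pairs that still look nearly optimal. These pairs form an irregular bipartite graph. Secondly, an estimate that is accurate on *most* edges of this graph is not enough, since its few errors may include the best arm of every context.

We meet both requirements by showing that these errors cannot be placed freely. The error matrix is itself of low rank. After two cleaning steps, half of its large entries lie in a small set of edges, called a *container*, that is determined by the latent vectors of a few rows. There are so few containers that a useful one can be learned when each row samples only a few edges. The learner sets such containers aside, trusts its estimate elsewhere, and recurses on what was set aside. No step treats the cells of a cover of the latent space separately, which is why the dependence on $r$ is polynomial.

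In this paper, we combine this completion procedure with arm elimination to obtain the PEC algorithm (Sec. 3). We prove that its regret is $\tilde O(r^{5/2}\sqrt{(S+K)T})$, which answers the question of [18], and we derive consequences for policy identification and for smooth latent models (Sec. 4). Complete proofs are in App. A.

## 2 Background

**Low-Rank Contextual Bandits.** Let $\mu\in[0,1]^{S\times K}$ be unknown, and write $[n]=\{1,\ldots,n\}$. In round $t\in[T]$, a context $i_t\in[S]$ is drawn from a distribution $\nu$, independently of the past. The learner picks $a_t\in[K]$ and observes a reward in $[0,1]$ with conditional mean $\mu(i_t,a_t)$. The *gap* of arm $a$ in row $i$ is $\max_b\mu(i,b)-\mu(i,a)$. The *regret* is the expected sum of the gaps of the arms played.

We assume that $\mu$ is entrywise within $\zeta\ge0$ of a matrix of rank at most $r$, where $1\le r\le K$. The exactly low-rank problem is $\zeta=0$. The learner knows $S,K,T,r$, but neither $\nu$ nor $\zeta$.

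The learner replaces each reward $y$ by a coin flip with bias $y$. Its observations of a pair $(i,a)$ are then independent $\mathrm{Bernoulli}(\mu(i,a))$ variables, which we may regard as drawn in advance.

The conditionally sub-Gaussian noise of [18] reduces to this setting. Clip the rewards to $[-B,1+B]$ with $B=O(\sqrt{\log T})$ and rescale. Each coin is then within total variation $T^{-3}$ of a Bernoulli variable with mean $(\mu(i,a)+B)/(1+2B)$. This raises the rank by at most one and costs a factor $1+2B$.

**Parallel Model.** We first treat the model of [12]. It has $L$ rounds, and in each round the learner plays one arm in *every* row. The regret sums the gaps of all $SL$ plays.

**Completion on a Graph.** We identify a set $G\subseteq[S]\times[K]$ with a bipartite graph and call its elements *edges*. In the completion problem, a fixed matrix $Y\in[0,1]^{S\times K}$ is entrywise within $\xi\in(0,1]$ of a matrix of rank at most $r$. A *query* reveals $Y(i,a)$ for one edge of $G$. Queries are made in *batches*, with a budget for each row. The goal is to estimate, for most rows, *all* of that row's entries in $G$.

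## 3 Phased Elimination with Containers

We define containers (Sec. 3.1), use them to solve the completion problem (Sec. 3.2), and then assemble the bandit algorithm (Sec. 3.3). The completion procedure has two integer parameters: a logarithmic factor $\lambda$ and a query budget $q\ge\lambda$.

### 3.1 Containers

Let $\Gamma$ be the set of integer multiples of $\xi/(3r)$ in $[-2,2]$, and let
$$\mathcal M=\{UV^\top:U\in\Gamma^{S\times r},\ V\in\Gamma^{K\times r}\}.$$
Let $H$ be a bipartite graph with at most $S$ rows and at most $2K$ columns, in which every row has degree in $[D,2D)$ for some $D\le K$. Put
$$f=\lceil512\,r^2\lambda K/D\rceil .$$

A *fingerprint* is a list $(j_1,x_1),\ldots,(j_f,x_f)$ of rows $j_s$ of $H$ and vectors $x_s\in\Gamma^{2r}$. It assigns to every column $a$ and every row $i$ the sets
$$C_a=\operatorname{conv}\big(\{0\}\cup\{\pm x_s:(j_s,a)\in H\}\big),$$
$$P_i=\Big\{x\in\Gamma^{2r}:\ \#\{a:(i,a)\in H,\ x\notin2\sqrt r\,C_a\}\le\frac{D}{16r\lambda}\Big\}.$$
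The *container* of the fingerprint is
$$\{(i,a)\in H:\ P_i\not\subseteq4r\,C_a\}.$$

To interpret this, think of $x_s$ as the latent vector of row $j_s$ in an error matrix. If the listed rows have small errors in column $a$, then every vector in $C_a$ gives a small error there. The set $P_i$ collects the plausible latent vectors of row $i$. The container consists of the edges on which some plausible vector might still give a large error. The family of all containers does not depend on $Y$.

### 3.2 Completion with Containers

Algo. 1 *certifies* some edges by assigning them final estimates, and *defers* others to a later call. It may also *abandon* a row, which then receives no estimates. For an input graph with $m$ edges, it uses
$$p=q/D,\qquad\theta=40r(S+K)\lambda/K,\qquad\ell=8f\lambda .$$
To *draw a sample* means to query every edge of $H$ independently with probability $p$, using fresh randomness.

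> **Algorithm 1: Certify.** The input is $H\subseteq[S]\times[K]$, whose nonempty rows have degrees in $[D,2D)$.
>
> 1. If $D\le q$, query all edges, certify them with their values, and stop. Otherwise, if $m<K$, abandon all rows of $H$ and stop.
> 2. **Split.** Divide the edges of each column among copies of that column, with at most $\lceil m/K\rceil\le2m/K$ edges per copy and at most $2K$ copies in total. From now on, "column" means a copy.
> 3. **Fit.** Draw a sample. Choose $\widehat M\in\mathcal M$ within $2\xi$ of $Y$ on every sampled edge. Call an edge *dirty* if $|Y-\widehat M|>2\xi$ on it, and *wrong* if $|Y-\widehat M|>18r\xi$ on it.
> 4. **Screen.** Draw a sample. Defer all edges of every column that has more than $\theta$ dirty sampled edges.
> 5. Repeat the following $\lambda$ times. Here $X$ always denotes the current set of wrong edges that are neither deferred nor in an abandoned row.
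>    - **Probe.** Draw a sample. If it contains at least $\ell$ edges of $X$, choose $\ell$ of these uniformly at random and mark their columns for this repetition. Abandon every row with more than $q$ edges of $H$ in marked columns. The remaining rows query their edges of $H$ in marked columns. Abandon every row that finds a dirty edge among them.
>    - **Cover.** Draw a sample. Defer all edges of a container that holds the largest number of sampled edges of $X$.
> 6. Certify each edge that is neither deferred nor in an abandoned row with its value in $\widehat M$.

The learner does not know $X$, but it can tell whether a queried edge belongs to $X$. If no suitable $\widehat M$ exists, or if a sample would require more than $5q$ queries from some row, the call abandons all its rows and stops.

The procedure **Complete** starts with all edges of $G$ undecided and makes $\lambda$ passes. In each pass, it groups the rows by their number of undecided edges into ranges $[D,2D)$, with $D$ a power of two. It runs Certify on all groups simultaneously. The deferred edges of rows that were not abandoned are the undecided edges of the next pass. Any row with undecided edges after the last pass is abandoned.

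### 3.3 PEC Algorithm

> **Algorithm 2: PEC in the parallel model.** Set $Q=\sqrt{r(S+K)L/S}$, and set $A_0(i)=[K]$ for every row $i$. For $h=0,1,\ldots$, as long as $\Delta_h:=2^{-h}\ge1/Q$:
>
> 1. Run Complete on $G_h=\{(i,a):a\in A_h(i)\}$ with $\xi_h=\Delta_h/(152r)$ and $q_h=\lambda\lceil Q\Delta_h\rceil$.
> 2. Answer the first query of an edge in this phase by averaging $n_h=\lceil2\lambda/\xi_h^2\rceil$ fresh plays. Answer repeated queries from memory. A row with no pending query plays any arm of $A_h(i)$.
> 3. If row $i$ was abandoned, set $A_{h+1}(i)=A_h(i)$. Otherwise, keep the arms whose estimates are within $\Delta_h/4$ of the largest estimate in $A_h(i)$.
>
> After the last phase, every row plays any of its remaining arms. Stop whenever $L$ rounds have elapsed.

For random contexts, we group the contexts by frequency, as in [18]. *Epoch* $e$ consists of rounds $2^e,\ldots,2^{e+1}-1$, and epoch $0$ is played arbitrarily. In epoch $e\ge1$, let $N_i$ be the number of arrivals of context $i$ in the previous epoch. Contexts with $N_i<2\lambda$ play arbitrary arms. The others form groups according to the range $2^b\le N_i<2^{b+1}$, and group $b$ runs a fresh copy of Algo. 2 with $L_b=26\cdot2^b$.

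One parallel round is simulated by a *sweep*, which lasts until every context of the group has arrived. During a sweep, a context plays its prescribed arm at every arrival, and only its first observation is used. After $L_b$ sweeps, the group plays arbitrarily.

## 4 Theoretical Analysis

We state the guarantee for completion first and then the regret bound that follows from it. Constants in $O(\cdot)$ are absolute unless indicated otherwise.

**Proposition 1 (Completion Guarantee).** *There is an absolute constant $c$ for which the following holds. Let $G\subseteq[S]\times[K]$ be arbitrary, let $Y\in[0,1]^{S\times K}$ be entrywise within $\xi\in(0,1]$ of a matrix of rank at most $r$, and let $q\ge\lambda\ge c\log(2SK/\xi)$ be integers. Complete uses at most $5\lambda^2$ batches, each with at most $5q$ queries per row, all inside $G$. With probability at least $1-e^{-\lambda/2}$, all but*
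$$O\big(r^3\lambda^6(S+K)/q\big)$$
*rows receive estimates within $18r\xi$ of $Y$ on every one of their edges in $G$.*

Proposition 1 (proof in App. A.1) bounds the number of exceptional rows independently of the density and shape of $G$. Some exceptions must be allowed. For example, if $G$ is a disjoint union of complete bipartite blocks, a rank-one matrix can hide one nonzero entry in each block.

**Theorem 1 (Regret Guarantee).** *Let $\mu\in[0,1]^{S\times K}$ be entrywise within $\zeta$ of a matrix of rank at most $r$. Take $\lambda=\lceil c'\log(2SKT)\rceil$ for a sufficiently large absolute constant $c'$.*

*(a) In the parallel model, with $T=SL$, the regret of PEC is*
$$O\big(\lambda^6r^{5/2}\sqrt{(S+K)T}+r\zeta T\big).$$

*(b) With contexts drawn from any unknown distribution, the regret of PEC is*
$$O\big(\lambda^8r^{5/2}\sqrt{(S+K)T}+\lambda r\zeta T\big).$$

The proof is in App. A.2. For $T$ at least of order $r(S+K)$, a regret of $\Omega(\sqrt{r(S+K)T})$ is unavoidable already for lumpable matrices [18]. So, for $\zeta=0$, Theorem 1(b) is within a factor $\tilde O(r^2)$ of the minimax regret.

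The square-root rate relies on the $1/q$ decay in Proposition 1. Ignoring logarithms, a phase with gaps of at most $\Delta$ spends $Sqr^2/\Delta$ regret on queries. Its exceptional rows cost $r^3(S+K)L\Delta/q$ over the rest of the run. The product of these two costs is $r^5(S+K)T$ at every scale $\Delta$, and $q_h$ is chosen to balance them.

**Corollary 1 (Policy Identification).** *If $\zeta=0$, then $\tilde O(r^5(S+K)/\varepsilon^2)$ rounds suffice to output a policy $[S]\to[K]$ whose expected gap under $\nu$ is at most $\varepsilon$.*

Because the dependence on the rank is polynomial, $r$ may grow polylogarithmically with $T$ without changing the rate. This covers some models of full rank.

**Corollary 2 (Smooth Latent Models).** *Suppose that $\mu(i,a)=g_i(z_a)\in[0,1]$, where the locations $z_a\in[0,1]^d$ are unknown. Suppose that each unknown function $g_i$ has norm at most $1$ in the reproducing kernel Hilbert space of $\exp(-\|z-z'\|^2/2)$. For fixed known $d$, PEC with a suitable $r$ has regret $\tilde O(\sqrt{(S+K)T})$.*

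Both corollaries are proved in App. A.3.

## 5 Related Works

Bandits with clustered contexts go back to [20]. The work of [21] obtained $\tilde O(\sqrt{(S+K)T})$ regret for a constant number of clusters under incoherence assumptions. The work of [18] removed those assumptions with regret $\tilde O(\sqrt{r^3(S+K)T})$, and [19] obtained the optimal dependence on the number of clusters. These results use the fact that many rows are equal, whereas a matrix of rank $3$ can have a different best arm in every row. The closest results for general low-rank matrices are those of [12, 13, 18], discussed in Sec. 1. A different line of work seeks the single largest entry of a low-rank matrix and lets the learner choose the row [14].

Classical matrix completion assumes incoherence and uniform sampling [6]. Adaptive sampling weakens the incoherence requirement when entire columns can be read [16]. Counting arguments give distribution-free bounds on the average error [24], and our Fit step is of this kind. Proposition 1 restricts the queries to a given graph, limits the queries of each row, and controls all entries of most rows.

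The idea of encoding a container by a short fingerprint comes from the enumeration of independent sets [15, 22, 2, 23], and it has been used in property testing [5]. Lemma 4 below is an analogue for matrices of rank $2r$. Its proof uses volumetric spanners [11, 3] and a leave-one-out argument in the style of [7, 10]. The bounded factorization in Lemma 2 is the barycentric spanner of [1]. The outer loop of PEC is standard arm elimination [9].

## 6 Conclusion and Future Works

We have shown that low rank alone suffices to replace $SK$ by $\mathrm{poly}(r)(S+K)$ in the regret of contextual bandits. The result has three limitations. Firstly, a factor $\tilde O(r^2)$ separates our upper bound from the lower bound. Secondly, the Fit and Cover steps search exponentially large finite families, and we do not know whether the same regret is attainable in polynomial time. Thirdly, PEC needs an upper bound on the rank, and its analysis covers parallel or i.i.d. contexts only. Removing these restrictions while keeping a polynomial dependence on $r$ is left for future work.

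## References

[1] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.

[2] J. Balogh, R. Morris, and W. Samotij. Independent sets in hypergraphs. *J. Amer. Math. Soc.*, 2015.

[3] A. Bhaskara, S. Mahabadi, and A. Vakilian. Tight bounds for volumetric spanners and applications. *NeurIPS*, 2023.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] E. Blais and C. Seth. Testing graph properties with the container method. *FOCS*, 2023.

[6] E. Candès and B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.

[7] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.

[8] A. Cotter, J. Keshet, and N. Srebro. Explicit approximations of the Gaussian kernel. arXiv preprint, 2011.

[9] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

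[10] B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 2001.

[11] E. Hazan and Z. Karnin. Volumetric spanners: An efficient exploration basis for learning. *JMLR*, 2016.

[12] P. Jain and S. Pal. Online low rank matrix completion. *ICLR*, 2023.

[13] Y. Jedra, W. Réveillard, S. Stojanovic, and A. Proutiere. Low-rank bandits via tight two-to-infinity singular subspace recovery. *ICML*, 2024.

[14] S. Katariya, B. Kveton, C. Szepesvári, C. Vernade, and Z. Wen. Stochastic rank-1 bandits. *AISTATS*, 2017.

[15] D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 1982.

[16] A. Krishnamurthy and A. Singh. Low-rank matrix and tensor completion via adaptive sampling. *NeurIPS*, 2013.

[17] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[18] C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore, and C. Szepesvári. Context-lumpable stochastic bandits. *NeurIPS*, 2023.

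[19] C. Lu and Z. Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258, 2026.

[20] O.-A. Maillard and S. Mannor. Latent bandits. *ICML*, 2014.

[21] S. Pal, A. S. Suggala, K. Shanmugam, and P. Jain. Optimal algorithms for latent bandits with cluster structure. *AISTATS*, 2023.

[22] A. Sapozhenko. On the number of independent sets in extenders. *Diskret. Mat.*, 2001.

[23] D. Saxton and A. Thomason. Hypergraph containers. *Invent. Math.*, 2015.

[24] N. Srebro, N. Alon, and T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. *NeurIPS*, 2004.

## A Proof of Theoretical Results

We repeatedly use the following Chernoff bounds [4]. If $Z$ is binomial or Poisson with mean $z$, then for every $x>0$,
$$\mathbb P(Z>2z+x)\le e^{-x},\qquad\mathbb P(Z<z/2-x)\le e^{-x}.\tag{1}$$
They follow from Markov's inequality and $\mathbb Ee^{\pm Z}\le\exp((e^{\pm1}-1)z)$.

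### A.1 Proof of Proposition 1

#### A.1.1 Definitions and Supporting Lemmas

We have $|\Gamma|\le13r/\xi$ and $r\le K$. For large enough $c$, both $\log|\Gamma|$ and $\log S$ are therefore at most $\lambda$. Consequently,
$$\log|\mathcal M|\le r(S+K)\lambda,\qquad\log(\text{number of containers})\le f\log(S|\Gamma|^{2r})\le3rf\lambda.\tag{2}$$
Since $D\le K$, we also have $f\le513r^2\lambda K/D$.

The first lemma is the volumetric spanner bound of [11, 3]. We include a proof to fix the constants.

**Lemma 1.** *Every finite family $(x_j)$ in $\mathbb R^{2r}$ has a subfamily $(x_j)_{j\in I}$ with $|I|\le4r$ such that every member of the family lies in $2\sqrt r\operatorname{conv}(\{0\}\cup\{\pm x_j:j\in I\})$.*

*Proof.* Work in the span of the family, and let $d\le2r$ be its dimension. The case $d=0$ is trivial. Otherwise, choose members $y_1,\ldots,y_{2d}$, allowing repetition, to maximize $\det W$, where $W=\sum_sy_sy_s^\top$. Then $W$ is positive definite.

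Let $x$ be any member and put $\tau=x^\top W^{-1}x$. Replacing $y_s$ by $x$ cannot increase the determinant, so
$$(1-y_s^\top W^{-1}y_s)(1+\tau)+(y_s^\top W^{-1}x)^2\le1.$$
Summing over $s$ gives $d(1+\tau)+\tau\le2d$, and hence $\tau\le1$. The coefficients $\alpha_s=y_s^\top W^{-1}x$ satisfy $x=\sum_s\alpha_sy_s$ and $\sum_s\alpha_s^2=\tau$. Therefore $\sum_s|\alpha_s|\le\sqrt{2d}\le2\sqrt r$. ∎

**Lemma 2.** *Some $M^\circ\in\mathcal M$ is entrywise within $2\xi$ of $Y$.*

*Proof.* Let $M$ have rank at most $r$ and be within $\xi$ of $Y$. Its entries lie in $[-2,2]$. Among its rows, choose a basis of the row space with maximum volume. By Cramer's rule, every row is a combination of this basis with coefficients in $[-1,1]$. After padding with zeros, $M=UV^\top$ with $U\in[-1,1]^{S\times r}$ and $V\in[-2,2]^{K\times r}$.

Round both factors toward zero into $\Gamma$. Each entry of the product changes by at most $r\cdot3\cdot\xi/(3r)=\xi$. ∎

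In particular, the Fit step always has a solution. Concatenating the factors of $M^\circ$ and $-\widehat M$ gives
$$E(i,a):=M^\circ(i,a)-\widehat M(i,a)=\langle u_i,v_a\rangle,\qquad u_i,v_a\in\Gamma^{2r}.$$
A copy of a column inherits that column's vector $v_a$. Since $E$ is within $2\xi$ of $Y-\widehat M$,
$$|E|\le4\xi\ \text{ on edges that are not dirty},\qquad|E|>16r\xi\ \text{ on wrong edges}.\tag{3}$$

**Lemma 3.** *Every container has at most $D/(4\lambda)$ edges in each row.*

*Proof.* Apply Lemma 1 to $P_i$. Each of the at most $4r$ selected vectors lies outside $2\sqrt r\,C_a$ for at most $D/(16r\lambda)$ neighbors $a$ of row $i$. So, for all but $D/(4\lambda)$ neighbors, all the selected vectors lie in $2\sqrt r\,C_a$. For such a neighbor, $P_i\subseteq4r\,C_a$, because $C_a$ is convex and symmetric. ∎

For a set $X$ of edges and a row $j$, let $X[j]$ denote the edges of $X$ that lie in a column where row $j$ has a dirty edge of $H$.

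**Lemma 4 (Container Lemma).** *Let $X$ be a nonempty set of wrong edges. Suppose that $|X[j]|\le|X|/(4f)$ for every row $j$ that has an edge in $X$. Then some container holds at least half of $X$.*

*Proof.* Draw $f+1$ edges independently and uniformly from $X$. Let $j_1,\ldots,j_f$ be the rows of the first $f$ edges, and let $(i,b)$ be the last edge. Consider the fingerprint $(j_s,u_{j_s})_{s\in[f]}$. We show that its container holds $(i,b)$ with probability at least $1/2$. Averaging over the fingerprint then proves the lemma.

Firstly, fix a column $a$. Among the $f+1$ draws, consider those whose row is adjacent to $a$ in $H$, and apply Lemma 1 to their row vectors. A draw that is not selected has its vector in $2\sqrt r$ times the symmetric convex hull of the other vectors in this family. So at most $4r$ of these draws fail to have that property. The $f+1$ draws are exchangeable, which gives
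$$\mathbb P\big((i,a)\in H\text{ and }u_i\notin2\sqrt r\,C_a\big)\le\frac{4r}{f+1}.$$
Sum over the at most $2K$ columns and apply Markov's inequality:
$$\mathbb P(u_i\notin P_i)\le\frac{8rK}{f}\cdot\frac{16r\lambda}{D}\le\frac14.$$

Secondly, the edge $(i,b)$ is independent of $j_1,\ldots,j_f$. By the hypothesis and a union bound, the probability that some $j_s$ has a dirty edge in column $b$ is at most $1/4$.

With probability at least $1/2$, neither event occurs. In that case, (3) gives $|\langle x,v_b\rangle|\le4\xi$ for every $x\in C_b$. If $(i,b)$ were outside the container, we would have $u_i\in P_i\subseteq4r\,C_b$, and hence $|E(i,b)|\le16r\xi$. This contradicts (3), since $(i,b)$ is wrong. ∎

#### A.1.2 Main Proof

**Lemma 5.** *With probability at least $1-10\lambda(S+K)e^{-\lambda}$, a call to Certify has the following two properties. It defers at most half of its edges. At most $O(r^3\lambda^4(S+K)/q)$ of its rows are abandoned or have an edge certified with error greater than $18r\xi$.*

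*Proof.* If the call stops in step 1, then either all estimates are exact, or it abandons at most $m/D\le K/q$ rows. Assume from now on that it continues.

Each probabilistic assertion below is conditional on everything before the sample in question, and fails with probability at most $e^{-\lambda}$. An assertion about every row or every column is counted once per row or column. There are at most $10\lambda(S+K)$ assertions, and we assume that they all hold.

*Query budget.* By (1), each sample contains at most $4q+\lambda\le5q$ edges of each row.

*Fit.* Suppose that $M\in\mathcal M$ differs from $Y$ by more than $2\xi$ on $k$ edges of $H$. The sample misses all these edges with probability at most $e^{-pk}$. By (2) and a union bound over $\mathcal M$, the number of dirty edges is at most $2r(S+K)\lambda/p$.

*Screen.* By (1), the sample has at most $5r(S+K)\lambda$ dirty edges. So at most $K/8$ columns exceed the threshold $\theta$, and at most $(K/8)(2m/K)=m/4$ edges are deferred. By (1) again, every column that is not deferred in this step has at most
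$$2(\theta+\lambda)/p\le3\theta/p\tag{4}$$
dirty edges.

*Deferred edges.* The graph has at most $m/D$ rows. By Lemma 3, the $\lambda$ Cover steps together defer at most $m/4$ edges. Including Screen, the total is at most $m/2$.

*Abandoned rows.* Consider one Probe step. The marked columns contain at most $2\ell m/K\le4\ell SD/K$ edges. So at most $4\ell SD/(Kq)$ rows have more than $q$ edges in them. Each marked column contains an edge of $X$, so it passed Screen and satisfies (4). Hence at most $3\ell\theta/p$ rows find a dirty edge. Since $\ell=O(r^2\lambda^2K/D)$, the step abandons at most
$$\frac{4\ell SD}{Kq}+\frac{3\ell\theta D}{q}=O\Big(\frac{r^3\lambda^3(S+K)}{q}\Big)$$
rows. There are $\lambda$ such steps.

*Remaining wrong edges.* Let $X$ be the set at the start of a repetition of step 5, and suppose that
$$p|X|\ge80rf\lambda.\tag{5}$$
We claim that this repetition removes at least $|X|/32$ edges from the set.

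By (1) and (5), the Probe sample contains at least $40rf\lambda-\lambda\ge\ell$ edges of $X$. Given that it has this many, the chosen edges form a uniformly random $\ell$-subset of $X$. If $|X[j]|>|X|/(8f)$, this subset misses $X[j]$ with probability at most $e^{-\ell/(8f)}=e^{-\lambda}$. If the subset meets $X[j]$, then row $j$ has a dirty edge in a marked column and is abandoned. Thus every surviving row satisfies $|X[j]|\le|X|/(8f)$.

Let $X'$ consist of the edges of $X$ in surviving rows. If $|X'|\le|X|/2$, the claim holds. Otherwise, every surviving row satisfies $|X'[j]|\le|X'|/(4f)$. By Lemma 4, some container holds at least $|X'|/2\ge|X|/4$ edges of $X'$. Fix such a container before the Cover sample is drawn. By (1), it holds at least $p|X|/8-\lambda$ sampled edges of $X'$.

On the other hand, (1), (2) and a union bound show that every container $B$ holds at most $2p|B\cap X'|+3rf\lambda+\lambda$ sampled edges of $X'$. The container $B$ chosen by the algorithm therefore satisfies
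$$2p|B\cap X'|\ge p|X|/8-5rf\lambda\ge p|X|/16,$$
where the last inequality uses (5). This proves the claim.

The set $X$ never grows, and $(31/32)^\lambda SK<1$ for large enough $c$. So (5) fails by the end of step 5. The number of wrong edges that are certified is then less than $80rf\lambda/p=O(r^3\lambda^2K/q)$, which also bounds the number of rows containing one. ∎

We can now finish the proof of Proposition 1. A call to Certify uses at most $3\lambda+2$ batches. Calls in the same pass involve disjoint rows and run simultaneously. So Complete uses at most $5\lambda^2$ batches, each with at most $5q$ queries per row.

There are at most $\lambda^2$ calls. The conclusion of Lemma 5 holds for all of them except with probability $10\lambda^3(S+K)e^{-\lambda}\le e^{-\lambda/2}$. On that event, each pass halves the number of undecided edges, so none remains after $\lambda>\log_2(SK)$ passes. Summing the numbers of exceptional rows over the calls gives $O(r^3\lambda^6(S+K)/q)$. ∎

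### A.2 Proof of Theorem 1

#### A.2.1 Parallel Model

The following argument applies to any integer $\lambda$ that is at least a sufficiently large constant times $\log(2SKL)$. We have $1\le Q\le\sqrt{K(K+1)L}$. So there are at most $\lambda$ phases, and each satisfies $q_h\ge\lambda\ge c\log(2SK/\xi_h)$. The phases do not depend on when the run is cut off, so we analyze them all and count only the first $L$ rounds.

Let $h^*$ be the first index $h$ with $\Delta_h<1/Q$ or $\xi_h<2\zeta$. Then
$$\Delta_{h^*}\le1/Q+304r\zeta.\tag{6}$$

For each phase $h<h^*$ and each pair $(i,a)$, draw in advance the $n_h$ observations that would answer a query. Let $Y_h(i,a)$ be their average. The matrix $Y_h$ is independent of $G_h$ and of the random choices made by Complete. By Hoeffding's inequality, it is entrywise within $\xi_h/2$ of $\mu$, except with probability $2SKe^{-\lambda}$. It is then within $\xi_h$ of a matrix of rank at most $r$, so Proposition 1 applies conditionally on $Y_h$ and $G_h$.

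The total failure probability over all these phases is at most $1/(SL)$, which contributes at most $1$ to the regret. Assume that no failure occurs.

Call row $i$ *intact at phase $h$* if $A_h(i)$ contains an optimal arm and all its arms have gap at most $\Delta_h$. Every row is intact at phase $0$. Suppose that a row is intact at phase $h<h^*$ and is not exceptional in Proposition 1. Its estimates are within $18r\xi_h+\xi_h/2\le\Delta_h/8$ of $\mu$. So its optimal arm is kept, and every kept arm has gap at most $\Delta_h/4+2\Delta_h/8=\Delta_{h+1}$. The row is therefore intact at phase $h+1$.

Every play falls into at least one of the following three classes.

1. *Plays during a phase $h<h^*$ by rows intact at that phase.* The phase lasts at most $25\lambda^2q_hn_h=O(\lambda^4r^2Q/\Delta_h)$ rounds. These plays cost $O(\lambda^4r^2QS)$ per phase.

2. *Later plays by rows that first cease to be intact at phase $h+1\le h^*$.* There are $O(r^3\lambda^6(S+K)/q_h)$ such rows. Their active sets only shrink, so each of their later plays has gap at most $\Delta_h$. These plays cost $O(\lambda^5r^3(S+K)L/Q)$ for each $h$.

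3. *Plays after the first $h^*$ phases by rows intact at phase $h^*$.* Again the active sets only shrink. By (6), these plays cost at most $SL/Q+304r\zeta SL$.

By the choice of $Q$,
$$r^2QS=\frac{r^3(S+K)L}{Q}=r^{5/2}\sqrt{(S+K)SL},\qquad\frac{SL}{Q}\le\sqrt{(S+K)SL}.$$
Summing over at most $\lambda$ phases proves part (a). ∎

#### A.2.2 Random Contexts

We may assume $S\le T$, since otherwise the bound is trivial. Fix an epoch $e\ge1$ and put $z_i=\nu(i)2^{e-1}$. By (1), we have
$$z_i/2-\lambda\le N_i\le2z_i+\lambda\quad\text{for all }i,\tag{7}$$
except with probability $2Se^{-\lambda}$. Condition on earlier epochs for which (7) holds.

If $N_i<2\lambda$, then $z_i\le6\lambda$. Such contexts contribute at most $12\lambda S$ to the expected regret of the epoch.

Now consider group $b$, and let $S_b$ be its size. Each of its contexts has $N_i\ge2\lambda$. So $\lambda<2^b$, and (7) gives $2^b/4\le z_i\le6\cdot2^b$. In particular, the probabilities of its contexts differ by a factor of at most $24$.

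The number of sweeps that the group starts is at most one more than the number of arrivals of any one of its contexts. By (1), this is at most $1+24\cdot2^b+\lambda\le L_b$, except with probability $e^{-\lambda}$.

Gaps are nonnegative, so we may extend the process until exactly $L_b$ sweeps are complete. Let $\nu_{\min}$ be the smallest probability in the group. Given the past, the expected length of a sweep is at most
$$\sum_{k=1}^{S_b}\frac1{k\nu_{\min}}\le\frac\lambda{\nu_{\min}}.$$
By Wald's identity, each context of the group arrives at most $24\lambda$ times per sweep in expectation. The arms are fixed at the start of the sweep. So the regret of the group is at most $24\lambda$ times that of its parallel instance.

Restricting $\mu$ to the rows of the group preserves the rank assumption, and $L_b\le26T$. Part (a) therefore bounds the regret of the group by
$$O\big(\lambda^7r^{5/2}\sqrt{(S+K)S_bL_b}+\lambda r\zeta S_bL_b\big).$$
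There are at most $\lambda$ groups, and $\sum_bS_bL_b\le26\sum_iN_i=13\cdot2^e$. By the Cauchy–Schwarz inequality, the regret of the epoch is
$$O\big(\lambda^{15/2}r^{5/2}\sqrt{(S+K)2^e}+\lambda r\zeta2^e+\lambda S\big).$$
Sum over the at most $\lambda$ epochs with $2^e\le T$, and use $S\le\sqrt{(S+K)T}$. The excluded events have total probability at most $1/T$ for large enough $c'$. This proves part (b). ∎

### A.3 Proofs of the Corollaries

*Corollary 1.* Before context $i_t$ is revealed, PEC has already fixed an arm for every context. These arms define a policy $\pi_t$. Output $\pi_t$ for a uniformly random $t\in[T]$. Since $i_t$ is independent of $\pi_t$, the expected gap of this policy is the regret divided by $T$. The claim follows from Theorem 1(b). ∎

*Corollary 2.* We use the Taylor features of the Gaussian kernel [8],
$$\phi_\alpha(z)=e^{-\|z\|^2/2}\,z^\alpha/\sqrt{\alpha!},\qquad\alpha\in\{0,1,\ldots\}^d.$$
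Each $g_i$ equals $\sum_\alpha w_{i,\alpha}\phi_\alpha$ for some coefficients with $\sum_\alpha w_{i,\alpha}^2\le1$. Put $n=\lceil2d+2\log T\rceil$. For $z\in[0,1]^d$, the multinomial theorem and (1) give
$$\sum_{|\alpha|>n}\phi_\alpha(z)^2=\mathbb P\big(\mathrm{Poisson}(\|z\|^2)>n\big)\le T^{-2}.$$
By the Cauchy–Schwarz inequality, discarding the terms with $|\alpha|>n$ changes each entry of $\mu$ by at most $1/T$. The resulting matrix has rank at most $r=\min\{K,(n+1)^d\}$, which is polylogarithmic in $T$ for fixed $d$. Apply Theorem 1(b) with $\zeta=1/T$. ∎
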